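\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Kb}{\bar K}
\newcommand{\Ab}{\bar A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Theory of Train-Test Coupling in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
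\maketitle

\begin{abstract}
Litman and Guo proved that, under gradient flow on a quadratic loss, one linear map carries training displacement to test displacement however far the tangent kernel moves. We extend this theorem to general losses and make it quantitative. For any $C^2$ loss, coupling holds whenever the oscillation of the loss Hessian times the integrated kernel norm is below $8$, and the constant $8$ is optimal. For analytic networks and losses, including cross-entropy, coupling holds at all but finitely many horizons of every finite run, with no smallness condition. Exceptional horizons do occur. We bound the distance from the train-to-test map to kernel regression with the time-integrated kernel, with a constant that is optimal for quadratic losses. Finally, with at least three training outputs, we classify the smooth losses with positive definite Hessian that couple for every network and every window. They are exactly the concave increasing functions of a positive definite quadratic.
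\end{abstract}

\section{Introduction}

A network with a frozen tangent kernel moves its test predictions by kernel regression on the motion of its training predictions \citep{jacot2018}. A network that learns features has no single kernel to regress with. Litman and Guo \citep[Theorem~5.1]{litman2026} showed that a linear relation survives anyway: for a positive definite quadratic loss, the test transfer operator $G$ factors as $G=A_\circ D$ through the training displacement operator $D$. Because this is an identity of operators, the same $A_\circ$ acts on the clean part of the labels and on the noise. Their proof needs a constant Hessian, so it excludes cross-entropy, and their theorem gives no bound on $A_\circ$.

We address both points by studying \emph{loops}, the parameter velocities whose net effect on the training outputs is zero. Coupling fails exactly when the propagated dynamics produce a nonzero loop. To do so, the loss Hessian must supply around the loop as much work as the loop dissipates. The largest ratio $\kappa$ of work to dissipation is zero for a quadratic loss. We prove that $\kappa<1$ gives coupling with an explicit bound on $A_\circ$. If $\kappa>1$ and the reservoir is nontrivial, an arbitrarily small change of the kernel destroys coupling.

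This criterion yields the optimal constants, the theorem for analytic networks, and the classification of losses. Table~\ref{tab:summary} lists the results. All of them concern the operators of \citep{litman2026}, and none restricts how far the kernel drifts.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.2\textwidth}p{0.42\textwidth}p{0.3\textwidth}@{}}
\toprule
Setting & Result & Optimality\\
\midrule
Any $C^2$ loss & Coupling if $(\beta-\alpha)\tau<8$; a rank bound on the remainder always (Theorem~\ref{thm:main}, Proposition~\ref{prop:explicit}) & $8$ is optimal (Theorem~\ref{thm:sharp})\\
Quadratic loss & Coupling \citep{litman2026}, now with a bound on $A_\circ$ (Corollary~\ref{cor:quad}) & $1/\pi$ and $\log N$ are optimal (Theorem~\ref{thm:sharp})\\
Analytic network and loss & Coupling at all but finitely many horizons (Theorem~\ref{thm:analytic}) & Cross-entropy has exceptions (Theorem~\ref{thm:sharp})\\
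Every network and window & Coupling for concave functions of a quadratic (Theorem~\ref{thm:class}) & No other smooth loss with $\nabla^2\Phi\succ0$ works if $N\ge3$\\
\bottomrule
\end{tabular}
\caption{\textbf{Train-test coupling by class of loss.} The Hessian lies between $\alpha$ and $\beta$, $\tau$ is the integrated kernel norm, and $N$ is the number of training outputs.}
\label{tab:summary}
\end{table}

\section{Related Work}

\paragraph{Signal channel and reservoir.}
The operators $W,D,G$, the remainder $R_\perp$, and the inclusion $\ker W\subseteq\ker G$ are due to Litman and Guo \citep{litman2026}. So are the lift of these operators to a space of paths and the error operator that we call $\Sigma$. Their error bounds are stated in terms of the dissipation $W$. Amir \citep{amir2026} extends the comparison between $G$ and $W$ to general evaluation laws and applies it to grokking. Our main inequality bounds $W$ by the training displacement $D$, which is the step needed to control $A_\circ$. We know of no earlier extension of the coupling theorem beyond quadratic losses.

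\paragraph{Path kernels.}
Domingos \citep{domingos2020} introduced the time-integrated tangent kernel and wrote a trained model as a kernel machine whose coefficients depend on the query point. Versions for finite steps and stochastic optimizers appear in \citep{bell2023,guo2026}, and Chen et al.\ \citep{chen2025} derive generalization bounds from a related loss path kernel. We compare $A_\circ$ with ordinary regression in the path kernel, whose coefficients do not depend on the query.

\paragraph{Classical inequalities.}
Our orthogonal splitting is the hypercircle argument of optimal recovery \citep{golomb1959}. The constant $8$ comes from Opial's inequality \citep{opial1960}, used as in uniqueness criteria of de la Vall\'ee Poussin type \citep{brown2000}. The weights $1/(2j-1)$ come from the estimate of Gohberg and Krein for Volterra operators \citep{gohberg1970}. Lemma~\ref{lem:gk} is a case of that estimate, proved here for completeness. Kahan \citep{kahan1973} found the corresponding logarithm for matrices.

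\section{Output Space Dynamics: Path Kernel and Loops}\label{sec:setup}

Let $U_S\colon\R^d\to\R^N$ stack the outputs on $n$ training examples, with $N=np$, and let $U_Q$ stack the test outputs. As in \citep{litman2026}, a \emph{network} is any such pair of $C^2$ maps. The loss $\Phi\colon\R^N\to\R$ is $C^2$ and need not be convex. A \emph{run} is a gradient flow trajectory $w(t)$ of $\Phi\circ U_S$ on a finite window $[s,T]$. Along it, let $J$ and $J_Q$ be the Jacobians of $U_S$ and $U_Q$, and put
\[
u\triangleq U_S(w),\quad g\triangleq\nabla\Phi(u),\quad B\triangleq\nabla^2\Phi(u),\quad K\triangleq JJ^\top,\quad K_{QS}\triangleq J_QJ^\top .
\]
Then $\dot w=-J^\top g$, $\dot u=-Kg$, and $g(t)=P(t)g(s)$, where $\dot P=-BKP$ and $P(s)=I$. Integrals without limits are over $[s,T]$. The dissipation, training displacement, and test transfer operators are
\begin{align}
W\triangleq\int P^\top KP\,dt,\qquad D\triangleq\int KP\,dt,\qquad G\triangleq\int K_{QS}P\,dt .
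\end{align}
The training and test outputs move by $\Delta U_S=-Dg(s)$ and $\Delta U_Q=-Gg(s)$. The \emph{reservoir} is $\ker W$. With $C_S\triangleq DW^{\dagger/2}$ and $C_Q\triangleq GW^{\dagger/2}$, the \emph{remainder} is $R_\perp\triangleq C_Q(I-C_S^\dagger C_S)$. We call the window \emph{coupled} if $\ker D=\ker W$. The theorem of Litman and Guo says that every window is coupled when $\Phi$ is a positive definite quadratic.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([s,T];\R^d)$. Smooth means $C^\infty$.

\begin{definition}[Path Kernel, Loops, and Loop Gain]
The \emph{path kernel} is $\Kb\triangleq\int K\,dt$. For $v\in L^2$ put $\delta_v(t)\triangleq\int_s^tJv\,dr$. The space of \emph{loops} is $\cL\triangleq\{q:\delta_q(T)=0\}$. The \emph{loop gain} $\kappa$ and the \emph{leakage} $\sigma$ are
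\begin{align}
\kappa\triangleq\sup_{q\in\cL,\ \|q\|\le1}\int\delta_q^\top B\,\dot\delta_q\,dt,
\qquad
\sigma\triangleq\sup_{q\in\cL,\ \|q\|\le1}\|J^\top B\delta_q\| .
\end{align}
\end{definition}

Both constants depend only on the training side of the run. Each direction $h\in\R^N$ generates a velocity $v_h\triangleq J^\top Ph$, and
\begin{align}\label{eq:lift}
h^\top Wh=\|v_h\|^2,\qquad Dh=\delta_{v_h}(T),\qquad Gh=\int J_Qv_h\,dt .
\end{align}

\begin{proposition}[Loop decomposition]\label{prop:basic}
For every run the following hold.
\begin{enumerate}
\item[(a)] $\ker W=\ker\Kb\subseteq\ker D\cap\ker G$, and $\range D\subseteq\range\Kb$.
\item[(b)] $v_h$ is the orthogonal sum of $\bar v_h\triangleq J^\top\Kb^\dagger Dh$ and a loop $q_h$, and $\|\bar v_h\|^2=(Dh)^\top\Kb^\dagger Dh$.
\item[(c)] $\range R_\perp=G(\ker D)$. On a coupled window, $R_\perp=0$ and $G=A_\circ D$ with $A_\circ\triangleq GD^\dagger$. If instead $h\in\ker D\setminus\ker W$, the test Jacobian $J_Q=v_h^\top$ gives $R_\perp\ne0$.
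\end{enumerate}
\end{proposition}

The training displacement therefore determines $\bar v_h$. The next section shows when it also controls $q_h$.

\section{Train-Test Coupling under General Losses}\label{sec:main}

Let $A_t\triangleq K_{QS}(t)K(t)^\dagger$ be kernel regression at time $t$. Regression in the path kernel, and the spread of $A_t$ around it, are
\begin{align}
\Ab\triangleq\Bigl(\int K_{QS}\,dt\Bigr)\Kb^\dagger,
\qquad
\Sigma\triangleq\int(A_t-\Ab)K(t)(A_t-\Ab)^\top dt .
\end{align}
For frozen kernels $\Sigma=0$. In general $\Sigma\preceq\int J_QJ_Q^\top dt$.

\begin{theorem}[Quantitative train-test coupling]\label{thm:main}
Let $\Phi$ be any $C^2$ loss and suppose $\kappa<1$. Then the window is coupled, $R_\perp=0$, $G=A_\circ D$, and $\Delta U_Q=A_\circ\Delta U_S$. Moreover, with $\rho\triangleq\sigma/(1-\kappa)$,
\begin{align}
D^\top\Kb^\dagger D\ \preceq\ W\ &\preceq\ (1+\rho^2)\,D^\top\Kb^\dagger D,\label{eq:WD}\\
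(A_\circ-\Ab)\,\Kb\,(A_\circ-\Ab)^\top\ &\preceq\ \rho^2\,\Sigma .\label{eq:A}
\end{align}
\end{theorem}

\begin{proof}[Sketch]
Pairing the propagator equation with the loop $q_h$ gives $\|q_h\|^2\le\kappa\|q_h\|^2+\sigma\|q_h\|\|\bar v_h\|$. Hence $\|q_h\|\le\rho\|\bar v_h\|$, and Proposition~\ref{prop:basic} turns this into the stated inequalities. Appendix~\ref{app:main} has the full proof.
\end{proof}

To estimate the constants, fix any $H\succ0$ and real numbers $\alpha\le\beta$ with $\alpha H\preceq B(t)\preceq\beta H$ on the window. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $H^{1/2}\Kb H^{1/2}$, and put
\begin{align}
\tau\triangleq\int\|H^{1/2}KH^{1/2}\|_{\op}\,dt,
\qquad
\Lambda\triangleq\sum_{j=1}^N\frac{\lambda_j}{2j-1}.
\end{align}

\begin{proposition}[Explicit constants]\label{prop:explicit}
For every $C^2$ loss and every window,
\[
\kappa\le\frac{(\beta-\alpha)\tau}{8},\qquad
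\sigma\le\frac{|\alpha+\beta|\min(\tau,\Lambda)+(\beta-\alpha)\tau}{2\pi},\qquad
\rank R_\perp\le\frac{(\beta-\alpha)^2\,\tau\,\tr(H\Kb)}{16}.
\]
\end{proposition}

\begin{corollary}[Quadratic losses]\label{cor:quad}
If $\Phi$ is quadratic with Hessian $H\succ0$, every window is coupled, and \eqref{eq:WD} and \eqref{eq:A} hold with $\rho=\min(\tau,\Lambda)/\pi$.
\end{corollary}

This is the case $\alpha=\beta=1$. Its first assertion is the theorem of \citep{litman2026}. The choice $\rho=\Lambda/\pi$ depends only on the spectrum of the path kernel, regardless of the order in which the run visits the instantaneous kernels.

\paragraph{Fitted noise controls transferred noise.}
Under squared loss, label noise $\eps$ enters the test error as $\frac1nG\eps$ and the training outputs as $\frac1nD\eps$ \citep{litman2026}. By \eqref{eq:A},
\[
|G\eps-\Ab D\eps|^2\le\rho^2\,\|\Sigma\|_{\op}\,(D\eps)^\top\Kb^\dagger(D\eps).
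\]
The noise that reaches the test set is the path-kernel interpolant of the fitted noise, up to a multiple of that interpolant's norm.

\paragraph{Cross-entropy.}
Averaged softmax cross-entropy has $0\preceq B\preceq\frac1{2n}I$. Suppose each per-example Jacobian has Frobenius norm at most $L$ along the run, and take $H=I/n$. Then $\tau\le\tr(H\Kb)\le L^2(T-s)$. The window is coupled if $L^2(T-s)<16$, and on every window $\rank R_\perp\le L^4(T-s)^2/64$, whatever the sample size. For analytic networks the restriction on the length of the window disappears.

\begin{theorem}[Coupling at all but finitely many horizons]\label{thm:analytic}
Let $U_S$ and $\Phi$ be real analytic, and consider any run on $[s,T_0]$. For all but finitely many $T\in(s,T_0]$ the window $[s,T]$ is coupled, so that $R_\perp=0$ and $G=A_\circ D$ for every test set.
\end{theorem}

This covers cross-entropy training of networks built from affine maps, tanh, GELU or SiLU activations, and softmax attention, at any width and depth.

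\section{Coupling Versus Decoupling}\label{sec:sharp}

The value $\kappa=1$ separates runs whose coupling is stable from runs whose coupling is not.

\begin{theorem}[Loop-gain threshold]\label{thm:threshold}
Fix a nonstationary run of a smooth network on a smooth loss. Compare it with runs that have the same loss, window, and initial outputs.
\begin{enumerate}
\item[(a)] If $\kappa<1$, every such run whose kernel path is uniformly close enough to $K$ is coupled.
\item[(b)] If $\kappa>1$ and $\ker W\ne0$, there are such runs of smooth networks, with kernel paths arbitrarily close to $K$ in the uniform norm, that are not coupled and have $R_\perp\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
For (b), give one reservoir direction a very small Jacobian row. This barely changes the run, but the row can be chosen so that its direction generates nearly any prescribed velocity. A loop with gain above one then makes a determinant change sign. See Appendix~\ref{app:sharp}.
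\end{proof}

The same construction shows that the results of Section~\ref{sec:main} cannot be improved in the following respects.

\begin{theorem}[Optimality]\label{thm:sharp}
Take $H=I$.
\begin{enumerate}
\item[(a)] For all $\alpha<\beta$ and $c>8$ there are a smooth loss on $\R^2$ with $\alpha I\preceq\nabla^2\Phi\preceq\beta I$ and a run with $(\beta-\alpha)\tau<c$ and $R_\perp\ne0$.
\item[(b)] For binary cross-entropy on two examples there are a polynomial network with two parameters and a window on which $W\succ0$ and $D$ is singular.
\item[(c)] Let $\Phi(u)=\frac12|u|^2$ and $\tau_0>0$. There is a sequence of runs with $\tau,\Lambda\to\tau_0$ along which the least admissible $\rho$ in each of \eqref{eq:WD} and \eqref{eq:A} tends to $\tau_0/\pi$.
\item[(d)] Let $\Phi(u)=\frac12|u|^2$, $N\ge4$, and $\lambda>0$. Over runs with $\|\Kb\|_{\op}\le\lambda$, the supremum of the least admissible $\rho$ in each of \eqref{eq:WD} and \eqref{eq:A} lies between $\frac{\lambda}{2\pi}\log\lfloor N/2\rfloor$ and $\frac{\lambda}{2\pi}(2+\log 2N)$.
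\end{enumerate}
\end{theorem}

\section{Losses That Always Couple}\label{sec:class}

Quadratic losses couple on every window, and cross-entropy does not. The next theorem locates the boundary.

\begin{theorem}[Classification of losses]\label{thm:class}
Let $N\ge3$ and let $\Phi$ be smooth on $\R^N$ with $\nabla^2\Phi\succ0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every run of every smooth network is coupled.
\item[(ii)] $\Phi(u)=f\bigl(\tfrac12(u-y)^\top H(u-y)\bigr)$ for some $y$, some $H\succ0$, and some concave increasing $f$.
\item[(iii)] Every run of every network has $\kappa\le\frac12$.
\end{enumerate}
If $\Phi$ is a sum of per-example losses over $n\ge2$ examples, these conditions hold if and only if $\Phi$ is quadratic.
\end{theorem}

\begin{proof}[Sketch]
Completing a square gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(i). Under (i), Theorem~\ref{thm:threshold} forbids loops of gain above one inside any plane of output space. Parallelogram loops then force the level curves in that plane to be homothetic conics, and out-and-back loops force concavity. See Appendix~\ref{app:class}.
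\end{proof}

The conclusion of \citep[Theorem~5.1]{litman2026} thus holds unchanged for losses such as $\sqrt{1+|u-y|^2}$, together with \eqref{eq:WD} and \eqref{eq:A} for $\rho=2\sigma$.

\section{Conclusion}

The loop gain decides whether training motion stably determines test motion. Below one, the train-to-test map exists and lies within an explicit distance of path-kernel regression. Above one, coupling can fail, although an analytic network fails only at isolated horizons. These statements are pathwise and concern gradient flow; they are not bounds on population risk. Our counterexamples are smooth or polynomial maps rather than standard architectures. The borderline $\kappa=1$ and the classification for $N=2$ remain open.

\appendix

\section{Summary of Assumptions}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Assumption & Where used & Role\\
\midrule
Network and loss are $C^2$ & Throughout & $J$, $J_Q$, $B$ are continuous\\
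$\kappa<1$ & Theorem~\ref{thm:main} & Bounds the loop component\\
Network and loss are analytic & Theorem~\ref{thm:analytic} & Zeros of a determinant are isolated\\
Smoothness, $\ker W\ne0$ & Theorem~\ref{thm:threshold}(b) & Provides a direction to perturb\\
Smooth loss, $\nabla^2\Phi\succ0$, $N\ge3$ & Theorem~\ref{thm:class} & Planar runs have a reservoir\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$W,\ D,\ G$ & Dissipation, training displacement, test transfer\\
$\Kb,\ E$ & Path kernel and its range, which is the signal channel\\
$A_\circ,\ \Ab,\ \Sigma$ & Train-to-test map, path-kernel regression, spread of $A_t$\\
$v_h=\bar v_h+q_h$ & Velocity generated by $h$, split along $\cL^\perp\oplus\cL$\\
$\delta_v,\ \cV$ & Training motion caused by $v$, and the Volterra operator \eqref{eq:volterra}\\
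$\kappa,\ \sigma,\ \rho$ & Loop gain, leakage, and $\sigma/(1-\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Train-Test Coupling: Proofs}\label{app:main}

\paragraph{Intuition.}
The velocity $v_h$ solves a Volterra equation whose right side is orthogonal to every loop. Testing that equation against a loop eliminates $h$.

\subsection{The Loop Identity}

Put $E\triangleq\range\Kb$. Integrating the propagator equation gives $P(t)h=h-\int_s^tBJv_h\,dr$, so
\begin{align}\label{eq:volterra}
(I+\cV)v_h=J^\top h,\qquad(\cV v)(t)\triangleq J(t)^\top\int_s^tB(r)J(r)v(r)\,dr .
\end{align}
Since $\cV$ is a Volterra operator with bounded kernel, $I+\cV$ is invertible. Since $a^\top\delta_q(T)=\langle J^\top a,q\rangle$, we have $\cL^\perp=\{J^\top a:a\in\R^N\}$. For a loop $q$,
\begin{align}\label{eq:adjoint}
(\cV^*q)(t)=J(t)^\top B(t)\int_t^TJq\,dr=-J(t)^\top B(t)\delta_q(t).
\end{align}

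\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) By \eqref{eq:lift} and \eqref{eq:volterra}, the conditions $Wh=0$, $v_h=0$, $J^\top h\equiv0$, and $\Kb h=0$ are equivalent, and they imply $Dh=0$ and $Gh=0$. For $a\in\ker\Kb$ and any $h$ we have $a^\top Dh=\langle J^\top a,v_h\rangle=0$, so $\range D\subseteq E$.

(b) The function $\bar v_h$ lies in $\cL^\perp$ and satisfies $\delta_{\bar v_h}(T)=\Kb\Kb^\dagger Dh=Dh$. Hence $v_h-\bar v_h$ is a loop. Also $\|\bar v_h\|^2=(Dh)^\top\Kb^\dagger\Kb\Kb^\dagger Dh=(Dh)^\top\Kb^\dagger Dh$.

(c) By (a), $\range R_\perp=C_Q(\ker C_S)=G(\ker D\cap\range W)=G(\ker D)$. On a coupled window $G$ vanishes on $\ker D$, so $R_\perp=0$ and $G=GD^\dagger D$. If $h\in\ker D\setminus\ker W$ and $J_Q=v_h^\top$, then $Gh=\|v_h\|^2\ne0$.
\end{proof}

By (a), \emph{a window is coupled if and only if $D|_E\colon E\to E$ is invertible}. Pairing \eqref{eq:volterra} with $q=q_h$ and using \eqref{eq:adjoint} gives the loop identity
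\begin{align}\label{eq:loop}
\|q\|^2=\int\delta_q^\top B\,\dot\delta_q\,dt+\langle J^\top B\delta_q,\bar v_h\rangle .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right side of \eqref{eq:loop} is at most $\kappa\|q_h\|^2+\sigma\|q_h\|\|\bar v_h\|$, so $\|q_h\|\le\rho\|\bar v_h\|$. Since $h^\top Wh=\|\bar v_h\|^2+\|q_h\|^2$, this proves \eqref{eq:WD}. In particular $\ker D=\ker W$, and Proposition~\ref{prop:basic}(c) gives $R_\perp=0$ and $G=A_\circ D$. Applying this to $g(s)$ gives $\Delta U_Q=A_\circ\Delta U_S$.

Put $M\triangleq(A_t-\Ab)J=(J_Q-\Ab J)J^\dagger J$. This function is bounded and measurable, and
\[
\Sigma=\int MM^\top dt\preceq\int(J_Q-\Ab J)(J_Q-\Ab J)^\top dt=\int J_QJ_Q^\top dt-\Ab\Kb\Ab^\top .
\]
We have $\int J_Q\bar v_h\,dt=\Ab Dh$, $\int Jq_h\,dt=0$, and $q_h(t)\in\range J(t)^\top$. Therefore $(G-\Ab D)h=\int Mq_h\,dt$. For any vector $c$ and $z=Dh$, Cauchy--Schwarz gives
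\[
\bigl(c^\top(A_\circ-\Ab)z\bigr)^2\le(c^\top\Sigma c)\,\|q_h\|^2\le\rho^2(c^\top\Sigma c)\,z^\top\Kb^\dagger z .
\]
Because $\range D=E$, we may take $z=\Kb(A_\circ-\Ab)^\top c$. This yields \eqref{eq:A}.
\end{proof}

\subsection{Explicit Constants}

\paragraph{Intuition.}
A constant Hessian does no work around a loop, so only the oscillation of $B$ enters $\kappa$. The constant part enters $\sigma$ through a triangular truncation of the two-time kernel.

\begin{lemma}[After Gohberg and Krein \citep{gohberg1970}]\label{lem:gk}
With $H=I$, every loop satisfies $\|J^\top\delta_q\|\le(\Lambda/\pi)\|q\|$.
\end{lemma}

\begin{proof}
For a loop,
\begin{align}\label{eq:sign}
\delta_q(t)=\frac12\int\sgn(t-r)J(r)q(r)\,dr .
\end{align}
So it suffices to bound the integral operator $\mathcal T$ with kernel $\frac12\sgn(t-r)J(t)^\top J(r)$. It is real and skew-adjoint, so its norm is the supremum of $\langle f,i\mathcal Tf\rangle$ over complex unit vectors $f$. By density we may take $f$ to be a step function that vanishes nowhere. Put $\theta(t)=\int_s^t|f|^2dr$, and define $\chi$ on $[0,1]$ by $\chi(\theta(t))=J(t)f(t)/|f(t)|^2$. Then
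\[
\int_0^1\chi\chi^*\,d\theta=\int J\frac{ff^*}{|f|^2}J^\top dt\preceq\Kb,
\qquad
\langle f,i\mathcal Tf\rangle=\langle\chi,i\mathcal T_0\chi\rangle,
\]
where $\mathcal T_0$ has kernel $\frac12\sgn(\theta-\theta')$ on $[0,1]$. The functions $e^{i\pi m\theta}$ with $m$ odd form an orthonormal eigenbasis of $i\mathcal T_0$, with eigenvalues $1/(\pi m)$. Write $\chi=\sum_mc_me^{i\pi m\theta}$. Then $\sum_mc_mc_m^*\preceq\Kb$, and dropping the negative eigenvalues gives
\[
\langle f,i\mathcal Tf\rangle\le\frac1\pi\sum_{j\ge1}\frac{|c_{2j-1}|^2}{2j-1}.
\]
The matrix $\sum_{j\le k}c_{2j-1}c_{2j-1}^*$ has rank at most $k$ and is dominated by $\Kb$. Its trace is therefore at most $\lambda_1+\dots+\lambda_k$, where $\lambda_j=0$ for $j>N$. Summation by parts against the decreasing weights $1/(2j-1)$ bounds the last sum by $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
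Replacing $(J,B,h)$ by $(H^{1/2}J,\,H^{-1/2}BH^{-1/2},\,H^{-1/2}h)$ preserves $\cL$, $\cV$, $v_h$, $\kappa$, and $\sigma$. So assume $H=I$. Write $B=\frac{\alpha+\beta}2I+C$, where $\|C\|_{\op}\le c\triangleq\frac{\beta-\alpha}2$. Let $q$ be a loop and $\delta=\delta_q$. Then $\int\delta^\top\dot\delta\,dt=0$ and $|\dot\delta|\le\|K\|_{\op}^{1/2}|q|$.

\emph{Loop gain.} Let $l(t)=\int_s^t|\dot\delta|\,dr$, so that $l(T)^2\le\tau\|q\|^2$. Since $\delta$ vanishes at both endpoints, $|\delta|\le\min(l,\,l(T)-l)$. Hence
\[
\int\delta^\top B\dot\delta\,dt=\int\delta^\top C\dot\delta\,dt\le c\int\min(l,\,l(T)-l)\,\dot l\,dt=\frac{c\,l(T)^2}4\le\frac{(\beta-\alpha)\tau}8\|q\|^2 .
\]

\emph{Leakage.} For $\eta>0$ let $k=\|K\|_{\op}+\eta$. Wirtinger's inequality states that $\int_0^a|y|^2\le(a/\pi)^2\int_0^a|y'|^2$ when $y(0)=y(a)=0$. In the time variable $\int_s^tk\,dr$ it gives
\[
\int k|\delta|^2dt\le\Bigl(\frac1\pi\int k\,dt\Bigr)^2\int\frac{|\dot\delta|^2}{k}\,dt\le\Bigl(\frac1\pi\int k\,dt\Bigr)^2\|q\|^2 .
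\]
Letting $\eta\to0$ gives $\|J^\top\delta\|\le(\tau/\pi)\|q\|$ and $\|J^\top C\delta\|\le(c\tau/\pi)\|q\|$. Together with Lemma~\ref{lem:gk} and the triangle inequality, this is the bound on $\sigma$.

\emph{Rank.} The space $\{v_h:h\in\ker D\}$ consists of loops. Let $q_1,\dots,q_m$ be an orthonormal basis of it. By \eqref{eq:lift} and Proposition~\ref{prop:basic}(c), $\rank R_\perp\le m$. Bessel's inequality, applied to each coordinate of \eqref{eq:sign}, gives $\sum_i|\delta_{q_i}(t)|^2\le\frac14\tr\Kb$ for every $t$. On this space $\bar v_h=0$, so \eqref{eq:loop} and Cauchy--Schwarz give
\[
m=\sum_i\int\delta_{q_i}^\top CJq_i\,dt\le c\Bigl(\int\|K\|_{\op}\sum_i|\delta_{q_i}|^2dt\Bigr)^{1/2}m^{1/2}\le\frac c2\,(\tau\tr\Kb)^{1/2}m^{1/2}.
\]
Thus $m\le c^2\tau\tr\Kb/4$.
\end{proof}

\subsection{Analytic Networks}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
The run solves an analytic differential equation, so $J$, $B$, and $P$ are analytic on a neighborhood of $[s,T_0]$. If $J^\top h$ vanishes on $[s,T]$ for one $T>s$, it vanishes on $[s,T_0]$. Hence $E$ does not depend on $T\in(s,T_0]$. If $E=0$, every window is coupled. Otherwise $T\mapsto\det(D|_E)$ is analytic on a neighborhood of $[s,T_0]$, and its zeros in $(s,T_0]$ are the uncoupled horizons. As $T\downarrow s$ we have $(\beta-\alpha)\tau\to0$, so short windows are coupled by Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit}. This holds even if $K(s)$ is singular on $E$. The determinant is therefore not identically zero, and it has finitely many zeros in $[s,T_0]$.
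\end{proof}

\section{Coupling Versus Decoupling: Proofs}\label{app:sharp}

\paragraph{Intuition.}
We design the Jacobian as a function of time and then build a network around it. A reservoir direction with a very small Jacobian row exerts almost no feedback on the run, so we are free to choose the velocity it generates.

\subsection{Two Constructions}

Let $\Phi$ be smooth. A \emph{path} is a smooth $J\colon[s,T]\to\R^{N\times d}$ together with a solution of $\dot u=-JJ^\top\nabla\Phi(u)$ along which $J^\top g$ never vanishes. All quantities of Section~\ref{sec:setup} make sense for a path. A nonstationary run of a smooth network is a path, by uniqueness for the gradient flow.

\begin{lemma}[Realization]\label{lem:real}
For every path and every smooth $J_Q(t)$, some smooth network with $d$ parameters has a run with outputs $u(t)$ and Jacobians $JO$ and $J_QO$, where $O(t)$ is orthogonal. This run has the same kernels, operators, and loop gain as the path.
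\end{lemma}

\begin{proof}
Let $e=-J^\top g/|J^\top g|$ and $a(t)=\int_s^t|J^\top g|\,dr$, and let $e_1,\dots,e_d$ be the standard basis. Solve $\dot O=(\dot ee^\top-e\dot e^\top)O$ from an orthogonal $O(s)$ with $O(s)e_1=e(s)$. Then $O(t)$ is orthogonal and $O(t)e_1=e(t)$. Define
\[
U_S\bigl(a(t),w_2,\dots,w_d\bigr)=u(t)+\sum_{i\ge2}w_i\,J(t)O(t)e_i .
\]
Define $U_Q$ in the same way from $J_Q$, with $-\int_s^tJ_QJ^\top g\,dr$ in place of $u(t)$. Extend both maps smoothly in the first variable. Since $\dot u/\dot a=Je$, the Jacobian of $U_S$ at $w(t)=a(t)e_1$ is $JO$, and likewise that of $U_Q$ is $J_QO$. Finally $-(JO)^\top g=\dot a\,O^\top e=\dot w$, so $w$ is a run.
\end{proof}

\begin{lemma}[Activating a reservoir direction]\label{lem:activate}
Take a path, a unit vector $\xi\in\ker\Kb$, and a smooth $v$ such that $j\triangleq(I+\cV)v\notin\cL^\perp$. For small $\eps>0$, the matrix $J_\eps\triangleq J+\eps\xi j^\top$ defines a path with the same initial outputs, and
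\[
E_\eps=E\oplus\R\xi,\qquad\cL_\eps^\perp=\cL^\perp+\R j .
\]
For $a\in E$ and $c\in\R$, the velocity that $a+c\xi/\eps$ generates on this path tends to $v_a+cv$ in $L^2$ as $\eps\to0$. If $v\in\cL$, then
\begin{align}\label{eq:det}
\eps^{-2}\det(D_\eps|_{E_\eps})\longrightarrow\det(D|_E)\Bigl(\|v\|^2-\int\delta_v^\top B\dot\delta_v\,dt\Bigr).
\end{align}
\end{lemma}

\begin{proof}
By continuous dependence, $u_\eps$ exists on $[s,T]$ for small $\eps$ and tends to $u$ uniformly. So $J_\eps^\top g_\eps$ never vanishes, and $\cV_\eps\to\cV$ in operator norm. We have
\[
J_\eps^\top(a+c\xi/\eps)=J^\top a+cj,
\]
and $J_\eps^\top$ vanishes on $(E\oplus\R\xi)^\perp$. Since $j\notin\cL^\perp$, this identifies $E_\eps$ and $\cL_\eps^\perp$. By \eqref{eq:volterra} the generated velocity is $(I+\cV_\eps)^{-1}(J^\top a+cj)$, which tends to $v_a+cv$.

Let $Z_\eps$ act as the identity on $E$ and as $1/\eps$ on $\xi$. Then $Z_\eps J_\eps=J+\xi j^\top$, so
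\[
Z_\eps D_\eps Z_\eps(a+c\xi)\longrightarrow Da+c\,\delta_v(T)+\langle j,v_a+cv\rangle\,\xi .
\]
If $\delta_v(T)=0$, the limit is block triangular with determinant $\det(D|_E)\langle j,v\rangle$. Evaluating $\langle j,v\rangle$ by \eqref{eq:adjoint} gives \eqref{eq:det}.
\end{proof}

\subsection{The Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) By polar decomposition, the set $\{\delta_q:\|q\|\le1\}$ is unchanged when $J$ is replaced by $K^{1/2}$. So we may compute loop gains with these square roots. Suppose $K_k\to K$ uniformly. Then $K_k^{1/2}$, $u_k$, and $B_k$ converge uniformly too. Take loops $q_k$ of norm at most one that attain $\kappa_k$ to within $1/k$. Every subsequence has a further subsequence along which $q_k$ converges weakly to some $q$ with $\|q\|\le1$. Along it, $\dot\delta_{q_k}\to\dot\delta_q$ weakly and $\delta_{q_k}\to\delta_q$ uniformly. Thus $q$ is a loop and the integrals defining the gain converge. Hence $\limsup\kappa_k\le\kappa<1$, and Theorem~\ref{thm:main} applies for large $k$.

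(b) By Lemma~\ref{lem:real} and Proposition~\ref{prop:basic}(c), it suffices to find uncoupled paths with kernels close to $K$. We may assume that the given run is coupled, so $\det(D|_E)\ne0$. Smooth loops are dense in $\cL$, because projection onto $\cL$ subtracts a smooth function. Since $\kappa>1$, some smooth loop $q$ has
\[
\gamma\triangleq\int\delta_q^\top B\dot\delta_q\,dt-\|q\|^2>0 .
\]
Append a zero column to $J$ and put $v=(q,\theta)$ for a constant $\theta>0$. This is a loop. The last coordinate of $j=(I+\cV)v$ is $\theta$, so $j\notin\cL^\perp$. The bracket in \eqref{eq:det} equals $\theta^2(T-s)-\gamma$. It is negative at some $\theta_0>0$ and positive at some $\theta_1>\theta_0$.

For small $\eps$, the perturbed paths exist for all $\theta\in[\theta_0,\theta_1]$ and depend continuously on $\theta$. The determinant of $D_\eps$ on $E\oplus\R\xi$ has opposite signs at $\theta_0$ and $\theta_1$, so it vanishes in between. That path is not coupled, and its kernel differs from $K$ by $O(\eps)$ uniformly.
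\end{proof}

\subsection{Optimality of the Constants}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $\tau_0$ with $8<(\beta-\alpha)\tau_0<c$. Let $b\colon[0,\tau_0]\to[\alpha,\beta]$ be smooth, equal to $\beta$ before a short interval around $\tau_0/2$ and equal to $\alpha$ after it. Let $w$ solve $\ddot w=-b\dot w$ with $w(0)=0$ and $\dot w(0)=1$, so that $\dot w>0$. Define $\phi$ by $\phi'(w(t))=-\dot w(t)$. Then $\phi''(w(t))=b(t)$, and we extend $\phi$ to $\R$ with constant second derivative on each side.

Take $\Phi(u)=\phi(u_1)+\phi(u_2)$ and $U_S(w)=(w,0)$. Then $w$ is a run with $\tau=\tau_0$ and a nontrivial reservoir. The loop $q=\sgn(\tau_0/2-t)$ has $\|q\|^2=\tau_0$. As the short interval shrinks,
\[
\int\delta_q^\top B\dot\delta_q\,dt\longrightarrow\frac{(\beta-\alpha)\tau_0^2}{8}>\tau_0 .
\]
So $\kappa>1$ for a suitable $b$. Theorem~\ref{thm:threshold}(b) gives runs with $R_\perp\ne0$ and $\tau$ arbitrarily close to $\tau_0$.
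\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $\Phi(u)=\frac12\sum_{i=1}^2\log(1+e^{-u_i})$ and $U_S(w)=(w,0)$. Then $\dot w=m(w)\triangleq\frac1{2(1+e^w)}$ and $B_{11}=-m'(w)$. Take the window on which $w$ rises from $2$ to $10$. Consider the loop whose displacement has first coordinate $\delta=m^{-1/2}y$, where $y=\sin(\pi(w-2)/8)$. Put
\[
a\triangleq-\frac{m'}{2m}=\frac1{2(1+e^{-w})}>0.44>\frac\pi8\qquad\text{on }[2,10].
\]
With primes denoting $d/dw$, we have $\delta'=m^{-1/2}(y'+ay)$. Therefore
\[
\int(B_{11}\delta\dot\delta-\dot\delta^2)\,dt=\int_2^{10}(-m'\delta\delta'-m\delta'^2)\,dw=\int_2^{10}(a^2y^2-y'^2)\,dw>0,
\]
and $\kappa>1$.

Now apply the construction in the proof of Theorem~\ref{thm:threshold}(b) with $\theta=\theta_0$. Here $D|_E=\int\exp(-\int_s^tB_{11})\,dt>0$, so \eqref{eq:det} gives $\det D_\eps<0$ for small $\eps$. The $2\times2$ matrix $J_\eps$ has determinant $\eps\theta_0$, so $K_\eps(s)\succ0$. Realize this path by Lemma~\ref{lem:real}, and approximate $U_S$ by a polynomial map in $C^2$ on a ball containing the run. By continuous dependence, $\det D<0$ and $K(s)\succ0$ persist.

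For this polynomial network, $W\succ0$ on every window $[s,T']$. As $T'\downarrow s$ we have $D=(T'-s)K(s)+o(T'-s)$, so $\det D>0$ on short windows. Hence $\det D=0$ at some horizon $T'\in(s,T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c) and (d)]
The upper bounds follow from Corollary~\ref{cor:quad} and $\sum_{j\le N}\frac1{2j-1}\le1+\frac12\log2N$.

For the lower bounds, fix $h\notin\ker W$. Inequality \eqref{eq:WD} forces $\rho\ge\|q_h\|/\|\bar v_h\|$. So does \eqref{eq:A} for the test Jacobian $J_Q=q_h^\top$. Indeed, this choice has $\Ab=0$ and $\Sigma=Gh=\|q_h\|^2$, and Cauchy--Schwarz gives
\[
\|q_h\|^4=(A_\circ Dh)^2\le(A_\circ\Kb A_\circ^\top)\,\|\bar v_h\|^2\le\rho^2\|q_h\|^2\|\bar v_h\|^2 .
\]
By Lemma~\ref{lem:real}, it remains to find paths on which $\|q_h\|/\|\bar v_h\|$ is large. We use Lemma~\ref{lem:activate} with $h=\xi/\eps$. The space $\cL_\eps^\perp=\cL^\perp+\R j$ does not depend on $\eps$, so $\bar v_h$ and $q_h$ tend to the components of $v$ along and orthogonal to it.

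(c) On $[0,\tau_0]$ take $J=(1,0)^\top$, $u(0)=(1,0)$, and $\xi=(0,1)$. With $\omega=\pi/\tau_0$, let $v=\sin\omega t+\omega^{-1}\cos\omega t$. Then
\[
j=v+\int_0^tv\,dr=(1+\omega^{-2})\sin\omega t+\omega^{-1}.
\]
The space $\cL^\perp$ consists of the constants, so $\cL^\perp+\R j$ is spanned by $1$ and $\sin\omega t$. Both are orthogonal to $\cos\omega t$ on $[0,\tau_0]$. The ratio therefore tends to $\omega^{-1}=\tau_0/\pi$, while $\tau$ and $\Lambda$ tend to $\tau_0$.

(d) Let $m=\lfloor N/2\rfloor-1$ and $0<\mu<\lambda$, and identify $\mathbb C$ with $\R^2$. On $[0,1]$ define $J(t)\colon\mathbb C\times\R\to\mathbb C^m\times\R\times\R^{N-2m-1}$ by
\[
J(t)(z,x)=\sqrt\mu\,\bigl((e^{2\pi ikt}z)_{k=1}^m,\ x,\ 0\bigr).
\]
Start from $u(0)=(0,1,0)$, so that $J^\top g$ never vanishes, and take $\xi$ in the last factor. We have $\|\Kb\|_{\op}=\mu$, so $\|\Kb_\eps\|_{\op}\le\lambda$ for small $\eps$. The space $\cL^\perp$ is spanned by $(0,1)$ and the functions $(ze^{-2\pi ikt},0)$ with $z\in\mathbb C$ and $1\le k\le m$. For $v\equiv(1,0)$,
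\[
\cV v=\Bigl(\mu\sum_{k=1}^m\frac{1-e^{-2\pi ikt}}{2\pi ik},\ 0\Bigr)\in(-i\rho_0,0)+\cL^\perp,
\qquad
\rho_0\triangleq\frac\mu{2\pi}\sum_{k=1}^m\frac1k .
\]
Constants $(z,0)$ are orthogonal to $\cL^\perp$. So the projection of $v$ onto $\cL^\perp+\R j$ is its projection onto $(1-i\rho_0,0)$, which has squared norm $1/(1+\rho_0^2)$. Since $\|v\|=1$, the ratio tends to $\rho_0\ge\frac\mu{2\pi}\log(m+1)$. Now let $\mu\uparrow\lambda$.
\end{proof}

\section{Losses That Always Couple: Proof}\label{app:class}

\paragraph{Intuition.}
A loop that moves orthogonally to the loss gradient can be made to dissipate almost nothing. If the loss always couples, its Hessian can do no positive work on such a loop. This ties together the Hessians at different points of a level set.

Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(i). We prove the other two implications of Theorem~\ref{thm:class} and then its last assertion.

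\subsection{Concave Functions of a Quadratic Couple}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
If the outputs ever equal $y$, the run is stationary, $B$ is constant, and $\kappa=0$. Otherwise $f$ is smooth with $f'>0$ at the values visited, because $\Phi$ is smooth and its gradient vanishes only at $y$. Along the run put $m=f'>0$ and $\nu=-f''/m^2\ge0$. The chain rule gives
\[
g=mH(u-y),\qquad B=mH-\nu gg^\top,\qquad\dot m=\nu m\,|J^\top g|^2 .
\]
Let $q$ be a loop, $\delta=\delta_q$, and $X\triangleq\nu\,|g^\top\delta|\,|J^\top g|$. From $B\succeq0$ we get $\nu(g^\top\delta)^2\le m\,\delta^\top H\delta$, and hence $X^2\le\dot m\,\delta^\top H\delta$. Integration by parts now gives
\[
\int\delta^\top B\dot\delta\,dt=\int\Bigl(-\tfrac12\dot m\,\delta^\top H\delta-\nu(g^\top\delta)(g^\top Jq)\Bigr)dt\le\int\bigl(-\tfrac12X^2+X|q|\bigr)dt\le\tfrac12\|q\|^2 .\qedhere
\]
\end{proof}

\subsection{No Other Loss Always Couples}

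Assume (i). Fix an affine plane in $\R^N$ with orthonormal coordinates, and let $\phi$ be the restriction of $\Phi$ to it. Until Step 4 below, $g$ and $B\succ0$ denote the gradient and Hessian of $\phi$. The set $\Omega\triangleq\{g\ne0\}=\{\phi>\inf\phi\}$ is the plane with at most one point removed.

\begin{lemma}[No work on tangential loops]\label{lem:nowork}
Let $u\colon[0,1]\to\Omega$ and $\delta\colon[0,1]\to\R^2$ be smooth. Suppose that $\phi(u)$ is nonincreasing, $\delta(0)=\delta(1)=0$, and $g(u)^\top\dot\delta=0$. Then $\int_0^1\delta^\top B(u)\dot\delta\,dt\le0$.
\end{lemma}

\begin{proof}
Suppose the integral is positive. For small $\eta>0$, let $u_\eta(t)$ be the image of $u(t)$ under the flow of $-g/|g|^2$ for time $\eta t$. Then $\phi(u_\eta)=\phi(u)-\eta t$ and $u_\eta=u+O(\eta)$ uniformly. Hence
\[
\omega\triangleq-g(u_\eta)^\top\dot u_\eta\ge\eta,\qquad\zeta\triangleq g(u_\eta)^\top\dot\delta=O(\eta).
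\]
Define a Jacobian with two columns, and a velocity, by
\[
J=\Bigl[\ \frac{\dot u_\eta}{\sqrt\omega}\ ,\ \ \frac1\eta\Bigl(\dot\delta+\frac\zeta\omega\dot u_\eta\Bigr)\Bigr],
\qquad
q=\Bigl(-\frac\zeta{\sqrt\omega},\ \eta\Bigr).
\]
Then $J^\top g(u_\eta)=(-\sqrt\omega,0)\ne0$, $\dot u_\eta=-JJ^\top g(u_\eta)$, and $Jq=\dot\delta$.

Regard the columns of $J$ as vectors of $\R^N$ parallel to the plane. Then $J^\top\nabla\Phi=J^\top g$, so $(J,u_\eta)$ is a path for $\Phi$. Its reservoir contains every normal to the plane, and is nontrivial because $N\ge3$. The loop $q$ has $\|q\|^2=O(\eta)$, whereas $\int_0^1\delta^\top B(u_\eta)\dot\delta\,dt$ has a positive limit. So $\kappa>1$ for small $\eta$. Lemma~\ref{lem:real} and Theorem~\ref{thm:threshold}(b) now contradict (i).
\end{proof}

We apply the lemma to motions made of stages in which only one of $u$ and $\delta$ moves. Such motions are smooth once each stage is parametrized to be flat at its endpoints.

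\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
\emph{Step 1: level curves are conics.}
For $c>\inf\phi$, the set $\Gamma_c=\{\phi=c\}$ is a smooth curve bounding a strictly convex set. It is connected, and no three of its points are collinear. Take $u,u'\in\Gamma_c$ with tangent vectors $e,e'$. Move $\delta$ by $e$ while the outputs rest at $u$, then by $e'$ at $u'$, then by $-e$ at $u$, and finally by $-e'$ at $u'$. Between these stages, slide the outputs along $\Gamma_c$. The integral in Lemma~\ref{lem:nowork} equals $e^\top(B(u')-B(u))e'$. Since $e$ may be replaced by $-e$,
\begin{align}\label{eq:recip}
e^\top B(u)\,e'=e^\top B(u')\,e' .
\end{align}

Choose $u_1,u_2\in\Gamma_c$ with linearly independent tangents $e_1,e_2$, and define $H_c$ by $H_ce_i=B(u_i)e_i$. By \eqref{eq:recip}, $H_c$ is symmetric. For any $u\in\Gamma_c$ with tangent $e$, \eqref{eq:recip} gives $e_i^\top B(u)e=e_i^\top H_ce$ for $i=1,2$, so
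\begin{align}\label{eq:tangent}
B(u)e=H_ce .
\end{align}
Thus $g(u)-H_cu$ equals a constant $b_c$ along $\Gamma_c$. The polynomial $\Psi_c(u)=\frac12u^\top H_cu+b_c^\top u+k_c$ has gradient $g$ on $\Gamma_c$, so it is constant there. Choose $k_c$ to make that constant zero. The coefficients do not depend on the choice of $u_1,u_2$, by \eqref{eq:tangent}. They are smooth in $c$, because locally $u_1$ and $u_2$ can be moved smoothly with $c$.

\emph{Step 2: the conics are homothetic.}
Differentiating $\Psi_{\phi(u)}(u)=0$ on $\Omega$ gives $(1+\partial_c\Psi_c)\,g=0$ on $\Gamma_c$. So $1+\partial_c\Psi_c$ is a polynomial of degree at most two that vanishes on $\Gamma_c$. Only one conic passes through five points with no three collinear. Hence $1+\partial_c\Psi_c=\mu(c)\Psi_c$ for a continuous function $\mu$. Comparing quadratic and linear terms gives $\partial_cH_c=\mu H_c$ and $\partial_cb_c=\mu b_c$. Therefore $(H_c,b_c)=m(c)(H,b)$ for a fixed pair $(H,b)$ and $m=\exp\int\mu>0$, and
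\begin{align}\label{eq:grad}
g(u)=m(\phi(u))\,(Hu+b)\qquad\text{on }\Omega .
\end{align}

\emph{Step 3: concavity.}
Take $u\in\Omega$ and a nonzero $e\perp g(u)$. The Newton flow $\dot u=-B^{-1}g$ strictly decreases $\phi$ and multiplies $g$ by a positive scalar. Move $\delta$ by $e$ at $u$, follow this flow for a short time to a point $u'$, and move $\delta$ by $-e$ at $u'$. Lemma~\ref{lem:nowork} gives $0<e^\top B(u)e\le e^\top B(u')e$. By \eqref{eq:tangent} this says $m(\phi(u))\le m(\phi(u'))$. Hence $m'\le0$.

Let $F$ be an antiderivative of $1/m$, so that $F$ is increasing and convex. By \eqref{eq:grad} and the connectedness of $\Omega$,
\[
F(\phi(u))=\tfrac12u^\top Hu+b^\top u+\text{const}\qquad\text{on }\Omega .
\]
Differentiating twice gives $H=F'B+F''gg^\top\succ0$. By \eqref{eq:grad}, the point $y=-H^{-1}b$ cannot lie in $\Omega$, so it minimizes $\phi$. Inverting $F$ gives $\phi(u)=f(\frac12(u-y)^\top H(u-y))$ with $f$ concave and increasing. The function $t\mapsto\phi(y+te)$ is then the same for all $e$ with $e^\top He=1$. So $H$ is a positive multiple of $B(y)$, and after rescaling $f$ we may take $H=B(y)$.

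\emph{Step 4: from planes to $\R^N$.}
By Step 3, $\Phi$ tends to infinity along every ray. Its sublevel sets are closed and convex and contain no ray, so they are compact, and $\Phi$ has a minimizer $y$. Put $H=\nabla^2\Phi(y)$. On each plane through $y$, Step 3 gives $\Phi(u)=f(\frac12(u-y)^\top H(u-y))$ for a concave increasing $f$, and $f$ is determined by any one ray from $y$ in that plane. Any two such rays lie in a common plane, so $f$ is the same for all planes. This is (ii).
\end{proof}

Finally, suppose that these conditions hold and that $\Phi$ is a sum over $n\ge2$ examples. Then $H=\nabla^2\Phi(y)$ is block diagonal. Varying two blocks independently gives $f(a+b)+f(0)=f(a)+f(b)$ for all $a,b\ge0$. Since $f$ is continuous, it is affine, and $\Phi$ is quadratic. Conversely, a quadratic with positive definite Hessian satisfies (ii). This completes the proof of Theorem~\ref{thm:class}.\qed

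\end{document}
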